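\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\egap}{\widehat{\mathcal{G}}}
\newcommand{\Gs}{G_\sigma}
\newcommand{\Gbar}{\overline{G}_\sigma}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\dmix}{d_{\mathrm{mix}}}
\newcommand{\jmax}{j_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsf{MC-ALFCG}}

\title{\bf A Short Convergence Proof for Variance-Reduced\\
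Conditional Gradient under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \alg{}, Peng's projection-free method for nonconvex composite
optimization along one trajectory of a Markov chain with mixing time $\tau$.
For noise level $\Gs$, Peng's main theorem gives the expected sample
complexity
$\Ot((\tau^2\Gs+\tau^{5/2}\Gs^2)\varepsilon^{-3}+\tau^5\varepsilon^{-2})$.
It is proved by transferring a separate analysis for independent samples. We
give a direct proof from four elementary lemmas. The multilevel estimator is
a signed sum of consecutive samples, so one covariance inequality controls
both its bias and its second moment. The Frank--Wolfe gap is bounded pointwise
by the scaled step plus the gradient error, and one application of Young's
inequality closes the estimate for their cumulative squares. For the same
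algorithm, parameters, and assumptions, the argument gives the stronger bound
$\Ot(\min\{\tau^2\Gs,\tau^{3/2}\}\varepsilon^{-3}+\tau^{3/2}\varepsilon^{-2})$
and needs no burn-in. It also recovers the noiseless rate and lowers the
mixing factor of the oblivious variant from $\tau^6$ to $\tau^{3/2}$.
\end{abstract}

\section{Introduction}

This paper concerns the composite problem
\begin{equation*}
  \min_{x\in\X}\;F(x):=f(x)+h(x),\qquad f(x)=\E_{z\sim\pi}[f(x;z)],
\end{equation*}
with a compact convex set $\X\subset\R^n$, a convex function $h$, and a smooth
function $f$ that need not be convex. The set $\X$ is accessed through linear
minimization. The law $\pi$ is accessed through the consecutive states of a
Markov chain.

Peng \cite{peng} introduced \alg{} for this setting and proved an
$\varepsilon^{-3}$ complexity bound for the generalized Frank--Wolfe gap
\cite[Theorem~5.5]{peng}. That proof has two layers. The first bounds a
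multilevel estimator level by level and, after a burn-in, reduces its error
recursion to the one for independent samples. The second imports the analysis
of Yuan \cite[Appendix~H]{yuan}. This layer uses auxiliary comparison steps, a
bound on the ratio of consecutive step scales, a two-case argument, and eleven
linked constants, each of which must be tracked in the mixing time.

We replace both layers by a direct argument based on three observations.
\begin{enumerate}
\item At every level, the multilevel estimator is a sum of the sampled values
with coefficients in $\{0,\pm1\}$. Its second moment is therefore at most of
order $\tau$ times its expected cost. The same covariance inequality bounds
its squared bias by $O(\tau/T)$, which is small enough at every horizon $T$.
\item The short-step rule itself bounds the gap by a multiple of
$\delta_t+\norm{s_t}$, where $\delta_t$ is the scaled step and $s_t$ is the
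gradient error. The gap need not appear in the descent inequality, and no
comparison step is required.
\item The curvature term of the descent inequality and the drift of the
estimator are dominated by the same sum. That sum grows, up to a logarithm,
like a cube root of $\sum_t\delta_t^2$ plus a deterministic term. It can thus
be absorbed without a case distinction.
\end{enumerate}

The outcome is one inequality valid for all parameters
(Theorem~\ref{thm:general}). Substituting the tuned parameters proves Peng's
theorem in a stronger form (Theorem~\ref{thm:tuned}).
Table~\ref{tab:rates} compares the bounds. No result of \cite{peng} or
\cite{yuan} is used in the proofs.

\begin{table}[ht]
\centering
\caption{Expected sample complexity of \alg{}, without logarithmic factors.
Both columns refer to the same algorithm and parameters. The oblivious row
treats $\Gs$ as a constant.}
\label{tab:rates}
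\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Peng \cite{peng} & This paper\\
\midrule
tuned &
$(\tau^2\Gs+\tau^{5/2}\Gs^2)\varepsilon^{-3}+\tau^5\varepsilon^{-2}$ &
$\min\{\tau^2\Gs,\tau^{3/2}\}\varepsilon^{-3}+\tau^{3/2}\varepsilon^{-2}$\\
oblivious & $\tau^6\varepsilon^{-3}+\tau^3\varepsilon^{-2}$ &
$\tau^{3/2}\varepsilon^{-3}$\\
noiseless & $\varepsilon^{-2}$ & $\varepsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} identifies the ideas taken from earlier work.
Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the method,
Section~\ref{sec:results} states the results, and Section~\ref{sec:concl}
concludes. The appendices contain all proofs.

\section{Related Work}\label{sec:related}

We group earlier work by the part of the argument to which it contributes.

\paragraph{First-order methods with Markovian data.}
Dorfman and Levy \cite{dorfman} brought multilevel Monte Carlo (MLMC)
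estimation \cite{giles,blanchet} to optimization with Markovian data.
Beznosikov et al.\ \cite{beznosikov} analyzed related randomized batches through
second moments of chain averages. Sun and Wei \cite{sun} obtained an
$\varepsilon^{-3}$ rate on a single trajectory for smooth unconstrained
problems. The covariance expansion and the telescoping of the levels in
Lemma~\ref{lem:burst} are standard in this literature and also appear in
\cite{peng}. Our change is to apply the expansion once, with signs, to the
whole estimator.

\paragraph{Adaptive recursive variance reduction.}
The momentum recursion is STORM \cite{cutkosky}. From STORM+ \cite{levy} we
take two devices: dividing the error recursion by the momentum weight, and
summing a rescaled descent inequality by parts against a bounded objective.
The plan of bounding cumulative squared steps and errors in terms of each other
is found there and in META-STORM \cite{liu}, which also uses a step scale of
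the form considered here. The logarithmic sum in
Lemma~\ref{lem:weights}(d) is familiar from AdaGrad analyses \cite{ward}.

\paragraph{Conditional-gradient methods.}
Treating the two branches of the short step separately is classical; see
\cite{lacoste} for the nonconvex case. The adaptive weights of \alg{} are due
to Yuan \cite{yuan}, as is the increment bound in
Lemma~\ref{lem:weights}(a).

\paragraph{Clipping and conditional bias.}
Peng \cite{peng} observed that clipping bounds the scaled step without
increasing the gradient error, and that the momentum contraction can absorb the
conditional bias. We use and reprove both facts. To our knowledge, \cite{peng}
contains the only previous proof of the theorem.

\section{Assumptions and Preliminaries}\label{sec:setup}

\paragraph{Notation.}
Norms are Euclidean, and $\Pi_r$ is the projection onto the centered ball of
radius $r$. The symbol $\Ot$ suppresses logarithmic factors.

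\paragraph{Assumptions.}
The following hypotheses, those of \cite{peng}, hold throughout.

\begin{assumption}[Problem structure]
The set $\X$ is nonempty, compact, and convex, with diameter $D$. The function
$h$ is convex, and it is finite and $G$-Lipschitz on $\X$.
\end{assumption}

\begin{assumption}[Individual smoothness]
Each $\nabla f(\cdot\,;z)$ is $L$-Lipschitz on $\X$, and
$\E_\pi\nabla f(x;z)=\nabla f(x)$ for $x\in\X$.
\end{assumption}

\begin{assumption}[Bounded gradients and noise]
For all $x\in\X$ and all $z$, we have $\norm{\nabla f(x)}\le G$ and
$\norm{\nabla f(x;z)-\nabla f(x)}\le\Gs$. A number $\Ghat\ge G$ is known.
\end{assumption}

\begin{assumption}[Markovian oracle]
The samples form a Markov chain with a fixed kernel $P$, stationary law $\pi$,
and arbitrary initial law. With
$\dmix(k):=\sup_z d_{\mathrm{TV}}(P^k(z,\cdot),\pi)$, the integer $\tau\ge1$
satisfies $\dmix(\tau)\le1/4$.
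\end{assumption}

Thus $\tau$ may be the mixing time or any integer upper bound on it. We use the
standard estimate $\dmix(k)\le2^{-\lfloor k/\tau\rfloor}$
(\cite[Section~4.5]{levin}; see \cite{roberts} for general state spaces),
which gives
\begin{equation}\label{eq:mix}
  \sum_{k\ge1}\dmix(k)\le2\tau .
\end{equation}

\paragraph{Stationarity measure.}
The generalized Frank--Wolfe gap at $x\in\X$ is
\begin{equation*}
  \gap(x):=\max_{v\in\X}\big\{\inner{\nabla f(x)}{x-v}+h(x)-h(v)\big\}\ge0 .
\end{equation*}

\section{The Algorithm}\label{sec:alg}

We restate \cite[Algorithm~1]{peng}. Its inputs are a horizon $T\ge1$,
parameters $\rho,\beta>0$, the radius $\Ghat$, and a point $x_0\in\X$.

\subsection{Gradient Estimation: Capped MLMC}

Let $\jmax:=\lfloor\log_2T\rfloor$. Iteration $t$ draws a level $J_t$ with
$\mathbb P[J_t=j]=2^{-j}$ for $j\ge1$. It then reads the next $N_t$ states
$z_t^{(1)},\dots,z_t^{(N_t)}$, where $N_t=2^{J_t}$ if $J_t\le\jmax$ and $N_t=1$
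otherwise. For a vector-valued function $\varphi$ of the state, put
$\mu^j[\varphi]:=2^{-j}\sum_{i=1}^{2^j}\varphi(z_t^{(i)})$ and
\begin{equation*}
  M_t[\varphi]:=\mu^0[\varphi]+
  \begin{cases}
    2^{J_t}\big(\mu^{J_t}[\varphi]-\mu^{J_t-1}[\varphi]\big),&J_t\le\jmax,\\
    0,&J_t>\jmax .
  \end{cases}
\end{equation*}
The map $M_t$ is linear and leaves constants unchanged.

\paragraph{Filtration.}
Let $\F_{t-1}$ be the history before $J_t$ is drawn, and write
$\E_{t-1}:=\E[\,\cdot\mid\F_{t-1}]$. Given $\F_{t-1}$, the future states
$(z_t^{(i)})_{i\ge1}$ form a chain with kernel $P$. The level $J_t$ is
independent of the history and of these states.

\subsection{Adaptive Weights, Clipping, and the Short Step}

Set $x_{-1}=x_0$ and $g_{-1}=0$. For $t=0,\dots,T$, perform the following
steps.
\begin{enumerate}
\item[S1.] With $u_i:=\beta+\delta_i^2$, and with empty sums and maxima equal
to zero, set
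\begin{gather*}
  r_t:=\frac{1+\sum_{i<t}u_i}{1+\max_{i<t}u_i},\qquad
  \alpha_t:=\Big(\max_{0\le k\le t}r_k\Big)^{-2/3},\\
  \Gamma_t:=1+\sum_{i<t}\delta_i^2,\qquad
  L_t:=\rho\,\Gamma_t^{1/2}\alpha_t^{-1/4}.
\end{gather*}
\item[S2.] Draw one burst of states and compute
$\hat g_t(y):=M_t[\nabla f(y;\cdot)]$ for $y=x_t$ and $y=x_{t-1}$.
\item[S3.] Set
$g_t^{\mathrm{pre}}:=(1-\alpha_t)(g_{t-1}-\hat g_t(x_{t-1}))+\hat g_t(x_t)$ and
$g_t:=\Pi_{\Ghat}(g_t^{\mathrm{pre}})$.
\item[S4.] Let $v_t$ maximize $\inner{g_t}{x_t-v}+h(x_t)-h(v)$ over $v\in\X$,
and call the maximum $\egap_t$. Set
\begin{equation*}
  \eta_t:=\min\Big\{\frac{\egap_t}{L_t\norm{v_t-x_t}^2},1\Big\},\quad
  x_{t+1}:=x_t+\eta_t(v_t-x_t),\quad
  \delta_t:=L_t\norm{x_{t+1}-x_t},
\end{equation*}
with $\eta_t:=0$ if $v_t=x_t$.
\end{enumerate}
The output is $x_{\hat t}$ for an independent uniform index
$\hat t\in\{0,\dots,T\}$. By construction, $\alpha_t$ is nonincreasing from
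$\alpha_0=1$, and $L_t$ is nondecreasing from $L_0=\rho$. The variables
$\alpha_t$, $x_t$, $x_{t-1}$, and $g_{t-1}$ are $\F_{t-1}$-measurable.

\section{Convergence and Sample Complexity}\label{sec:results}

We keep the factor $\Lambda:=306\,\tau(1+\log_2T)$ of \cite{peng} and use the
constants
\begin{gather*}
  K:=G+\Ghat,\qquad B:=1+K^2,\qquad \bar F:=\max_\X F-\min_\X F\le2GD,\\
  D_\rho:=\max\{D,K/\rho\},\qquad \theta:=\min\{1,\beta\},\qquad
  \ell:=B\ln\big(1+(T+1)K^2\big).
\end{gather*}
Write $s_t:=g_t-\nabla f(x_t)$ and $d_t:=\norm{x_{t+1}-x_t}$, so that
$\delta_t=L_td_t$. The analysis involves three sums:
\begin{equation*}
  \Gamma:=1+\sum_{t=0}^T\delta_t^2,\qquad
  S:=\sum_{t=0}^T\norm{s_t}^2,\qquad
  Q:=\sum_{t=0}^T\frac{d_t^2}{\alpha_t}.
\end{equation*}
The gap is controlled by $\Gamma+S$. Descent bounds $\Gamma$ in terms of $S$
and $Q$, the momentum recursion bounds $S$ in terms of $Q$, and the adaptive
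weights bound $Q$ in terms of $\Gamma^{1/3}$.

\subsection{Conditional Moments from a Signed Sum}\label{sec:burst}

The Markov chain enters only through the first lemma.

\begin{lemma}[One burst, proof in Appendix~\ref{app:burst}]\label{lem:burst}
We have $\E N_t\le1+\log_2T$. If $\psi$ is an $\F_{t-1}$-measurable function of
the state with $\E_\pi\psi=0$, and $\sup_z\norm{\psi(z)}\le H$ for an
$\F_{t-1}$-measurable $H$, then
\begin{equation*}
  \E_{t-1}\norm{M_t[\psi]}^2\le9\tau(1+\log_2T)H^2,\qquad
  \norm{\E_{t-1}M_t[\psi]}^2\le\frac{18\tau H^2}{T+1}.
\end{equation*}
\end{lemma}

\subsection{Pathwise Bounds}\label{sec:path}

The next two lemmas hold on every sample path. They use nothing about the
estimator except $\norm{g_t}\le\Ghat$.

\begin{lemma}[Short step, proof in Appendix~\ref{app:path}]\label{lem:step}
For $0\le t\le T$, we have $\delta_t\le K$ and
\begin{equation}\label{eq:gap}
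  \gap(x_t)\le D_\rho\big(\delta_t+\norm{s_t}\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:descent}
  \Gamma\le2+4\bar F^2\rho^2\alpha_T^{-1/2}+4S+L^2Q .
\end{equation}
\end{lemma}

\begin{lemma}[Adaptive weights, proof in Appendix~\ref{app:path}]
\label{lem:weights}
With $\alpha_{-1}:=1$,
\begin{enumerate}
\item[(a)] $\alpha_t^{-1}\le\alpha_{t-1}^{-1}+\frac23$ and
$\alpha_t^{-1}\le T+1$ for $0\le t\le T$;
\item[(b)] $\sum_{t=0}^T\alpha_t\le3(1+B/\beta)^{2/3}T^{1/3}$;
\item[(c)] $\alpha_T^{-1/2}\le\Gamma^{1/3}+(\theta T)^{1/3}$;
\item[(d)] $Q\le\ell\rho^{-2}\alpha_T^{-1/2}$.
\end{enumerate}
\end{lemma}

\subsection{A Bound for Arbitrary Parameters}\label{sec:general}

We apply Lemma~\ref{lem:burst} once per iteration, to all of the new noise in
step S3. The squared bias is multiplied by $1/\alpha_t\le T+1$, so it costs no
more than a constant times the second-moment bound.

\begin{lemma}[Cumulative error, proof in Appendix~\ref{app:general}]
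\label{lem:error}
We have
\begin{equation*}
  \E S\le\Lambda\,\E\Big[\Gs^2\sum_{t=0}^T\alpha_t+3L^2Q\Big].
\end{equation*}
If $\Gs=0$, then $S=0$.
\end{lemma}

\begin{theorem}[General bound, proof in Appendix~\ref{app:general}]
\label{thm:general}
For any $T\ge1$ and $\rho,\beta>0$, put
\begin{equation*}
  A:=4\bar F^2\rho^2+\frac{16\Lambda L^2\ell}{\rho^2},\qquad
  V:=A\theta^{1/3}+15\Lambda\Gs^2\Big(1+\frac B\beta\Big)^{2/3}.
\end{equation*}
Then
\begin{equation}\label{eq:general}
  \E\big[\gap(x_{\hat t})^2\big]\le
  D_\rho^2\Big(\frac{3V}{(T+1)^{2/3}}+\frac{6+2A^{3/2}}{T+1}\Big).
\end{equation}
If $\Gs=0$, this also holds with $\Lambda$ replaced by $1$.
\end{theorem}

\subsection{Complexity of the Tuned Variant}\label{sec:tuned}

\begin{theorem}[Tuned complexity, proof in Appendix~\ref{app:rates}]
\label{thm:tuned}
Let $0<\Gs\le\Gbar$, and take $\rho=\sqrt\Lambda$ and $\beta=2\Lambda\Gs^2$.
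There is a constant $C$, depending only on $(L,D,G,\Ghat,\Gbar)$, such that for
every $T\ge1$,
\begin{equation}\label{eq:tuned}
  \E\Big[\frac1{T+1}\sum_{t=0}^T\gap(x_t)\Big]\le
  C\Big(\frac{\min\{\Gs^{1/3}\Lambda^{2/3},\Lambda^{1/2}\}}{(T+1)^{1/3}}
  +\frac{\Lambda^{3/4}}{(T+1)^{1/2}}\Big).
\end{equation}
For $0<\varepsilon\le1$, the guarantee $\E\gap(x_{\hat t})\le\varepsilon$ is
therefore reached with an expected number of samples
\begin{equation*}
  \Ot\big(\min\{\tau^2\Gs,\tau^{3/2}\}\,\varepsilon^{-3}
  +\tau^{3/2}\varepsilon^{-2}\big).
\end{equation*}
\end{theorem}

For comparison, \cite[Theorem~5.5]{peng} also assumes
$T\ge(128\tau)^{3/4}$ and bounds the left side of \eqref{eq:tuned} by
\begin{equation}\label{eq:peng}
  \frac{C_{\mathcal R}\,\Lcal\,
  (\Gs^{1/3}\Lambda^{2/3}+\Gs^{2/3}\Lambda^{5/6})}{(T+1)^{1/3}}
  +\frac{C_{\mathcal S}\,\Lcal^{3/2}\Lambda^{5/2}}{(T+1)^{1/2}} .
\end{equation}
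Here $\Lcal\ge1$ is a logarithmic factor, and $C_{\mathcal R},C_{\mathcal S}$
depend on the same five quantities as $C$. Since $\Lambda\ge1$,
Theorem~\ref{thm:tuned} implies a bound of this form and the corresponding
complexity in Table~\ref{tab:rates}. Appendix~\ref{app:constants} checks that
\eqref{eq:general} gives \eqref{eq:peng} even with the particular constants
specified in \cite{peng}.

\subsection{Complexity of the Oblivious and Noiseless Variants}
\label{sec:other}

\begin{corollary}[Other regimes, proof in Appendix~\ref{app:rates}]
\label{cor:other}
Fix $\rho>0$ and let $0<\varepsilon\le1$. The expected number of samples needed
for $\E\gap(x_{\hat t})\le\varepsilon$ is
\begin{enumerate}
\item[(a)] $\Ot(\tau^{3/2}(1+\Gs^3)\varepsilon^{-3})$ if $\beta>0$ is a fixed
constant;
\item[(b)] $\Ot(\varepsilon^{-2})$, with no dependence on $\tau$, if $\Gs=0$
and $\beta=(T+1)^{-1}$.
\end{enumerate}
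\end{corollary}

These statements imply Theorem~5.8 and the noiseless part of Corollary~5.7 of
\cite{peng}.

\subsection{Scope and Limitations}

The factor $\Lambda^{1/2}$ in \eqref{eq:tuned} is consistent with the
$\Lambda^{5/6}$ lower bound of \cite[Theorem~5.9]{peng}. As Peng notes, that
bound concerns only the coefficient produced by the transferred analysis. Two
features of our proof account for the difference. Inequality \eqref{eq:gap}
makes the gap scale with the square root of $\E[\Gamma+S]$, and
Lemma~\ref{lem:weights}(c) has $\min\{1,\beta\}$ where the earlier analysis has
$\beta$.

All guarantees are in expectation and require a fixed kernel and a known radius
$\Ghat$. We prove no lower bound.

\section{Conclusions}\label{sec:concl}

One covariance inequality, two pathwise lemmas, and one telescoping recursion
suffice to analyze \alg{} in all three parameter regimes. At a fixed positive
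noise level, the tuned and oblivious variants both have expected sample
complexity $\Ot(\tau^{3/2}\varepsilon^{-3})$.

\paragraph{Outlook.}
The quantity $V$ is at least $15\Lambda\Gs^2$ for every $(\rho,\beta)$.
Retuning within Theorem~\ref{thm:general} therefore cannot give linear
dependence on $\tau$ at fixed noise. A smaller momentum weight or a larger base
batch would be a natural modification to examine.

\begin{thebibliography}{99}\small

\bibitem{beznosikov}
A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, and
E.~Moulines. First order methods with Markovian noise: from acceleration to
variational inequalities. \emph{NeurIPS}, 2023.

\bibitem{blanchet}
J.~Blanchet and P.~Glynn. Unbiased Monte Carlo for optimization and functions
of expectations via multi-level randomization. \emph{Winter Simulation
Conference}, 2015.

\bibitem{cutkosky}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex
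SGD. \emph{NeurIPS}, 2019.

\bibitem{dorfman}
R.~Dorfman and K.~Y. Levy. Adapting to mixing time in stochastic optimization
with Markovian data. \emph{ICML}, 2022.

\bibitem{giles}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations
Research}, 56(3):607--617, 2008.

\bibitem{lacoste}
S.~Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives.
arXiv:1607.00345, 2016.

\bibitem{levin}
D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second
edition. AMS, 2017.

\bibitem{levy}
K.~Y. Levy, A.~Kavis, and V.~Cevher. STORM+: Fully adaptive SGD with momentum
for nonconvex optimization. \emph{NeurIPS}, 2021. arXiv:2111.01040.

\bibitem{liu}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. META-STORM:
Generalized fully-adaptive variance reduced SGD for unbounded functions.
arXiv:2209.14853, 2022.

\bibitem{peng}
Z.~Peng. Variance-reduced conditional gradient methods under Markovian sampling
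for nonconvex composite optimization. arXiv:2607.25785, 2026.

\bibitem{roberts}
G.~O. Roberts and J.~S. Rosenthal. General state space Markov chains and MCMC
algorithms. \emph{Probability Surveys}, 1:20--71, 2004.

\bibitem{sun}
Z.~Sun and E.~Wei. Learning from a single Markovian trajectory: Optimality and
variance reduction. \emph{NeurIPS}, 2025.

\bibitem{ward}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over
nonconvex landscapes. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{yuan}
G.~Yuan. Adaptive Lipschitz-free conditional gradient methods for stochastic
composite nonconvex optimization. arXiv:2603.06369, 2026.

\end{thebibliography}

\appendix

\section{Proof for Section~\ref{sec:burst}: The Signed Sum}\label{app:burst}

\begin{proof}[Proof of Lemma~\ref{lem:burst}]
First, $\E N_t=\jmax+2^{-\jmax}\le1+\log_2T$.

Write $\psi_i:=\psi(z_t^{(i)})$ for all $i\ge1$. Since $\E_\pi\psi=0$, we have
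$\norm{P^k\psi(z)}\le2H\dmix(k)$ for every $z$. The Markov property then gives
$|\E_{t-1}\inner{\psi_i}{\psi_{i+k}}|\le2H^2\dmix(k)$. Expanding the square and
using \eqref{eq:mix}, we obtain, for any fixed $c_1,\dots,c_m\in[-1,1]$,
\begin{equation}\label{eq:signed}
  \E_{t-1}\Big\lVert\sum_{i=1}^mc_i\psi_i\Big\rVert^2
  \le mH^2\Big(1+4\sum_{k\ge1}\dmix(k)\Big)\le9\tau mH^2 .
\end{equation}

If $J_t>\jmax$, then $M_t[\psi]=\psi_1$. If $J_t=j\le\jmax$, then
\begin{equation*}
  M_t[\psi]=\sum_{2^{j-1}<i\le2^j}\psi_i\;-\sum_{1<i\le2^{j-1}}\psi_i .
\end{equation*}
As $J_t$ is independent of the history and the chain, \eqref{eq:signed} applies
conditionally on $J_t$ with $m=N_t$. Hence
$\E_{t-1}\norm{M_t[\psi]}^2\le9\tau H^2\,\E N_t$.

Averaging over $J_t$ cancels the factors $2^j$ in the definition of $M_t$, and
the levels telescope to $\E_{t-1}M_t[\psi]=\E_{t-1}\mu^{\jmax}[\psi]$. By
Jensen's inequality and \eqref{eq:signed}, the squared norm of this vector is
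at most $9\tau H^2/2^{\jmax}$. Finally, $2^{\jmax+1}\ge T+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:path}: Pathwise Bounds}\label{app:path}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{The gap.} Put $w:=\norm{v_t-x_t}$. Since $\norm{g_t}\le\Ghat$ and $h$ is
$G$-Lipschitz, $0\le\egap_t\le Kw$. We claim that
\begin{equation}\label{eq:three}
  \delta_t\le K,\qquad \delta_td_t\le\eta_t\egap_t,\qquad
  \egap_t\le D_\rho\delta_t .
\end{equation}
This is trivial if $w=0$. Otherwise $\delta_t=\min\{\egap_t/w,\,L_tw\}$ and
$d_t=\eta_tw$, which give the first two inequalities. According to which term
attains the minimum, either $\egap_t=w\delta_t\le D\delta_t$ or
$\egap_t\le Kw=K\delta_t/L_t\le K\delta_t/\rho$. This gives the third.
Comparing the maxima that define the two gaps shows that
$\gap(x_t)\le\egap_t+D\norm{s_t}$, and \eqref{eq:gap} follows.

\emph{Descent.} Put $F_t:=F(x_t)-\min_\X F\in[0,\bar F]$. The $L$-smoothness of
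$f$ and the convexity of $h$ give
\begin{equation*}
  F_{t+1}-F_t\le-\eta_t\egap_t+\norm{s_t}d_t+\tfrac L2d_t^2 .
\end{equation*}
Multiply by $L_t$, use \eqref{eq:three}, and apply $ab\le a^2/4+b^2$ twice:
\begin{equation}\label{eq:onestep}
  L_t(F_{t+1}-F_t)
  \le-\delta_t^2+\delta_t\norm{s_t}+\tfrac L2\delta_td_t
  \le-\tfrac12\delta_t^2+\norm{s_t}^2+\tfrac14L^2d_t^2 .
\end{equation}
Since $L_t$ is nondecreasing, summation by parts yields
\begin{equation*}
  \sum_{t=0}^TL_t(F_t-F_{t+1})
  \le L_0F_0+\sum_{t=1}^T(L_t-L_{t-1})F_t
  \le\bar FL_T
  \le\frac\Gamma4+\bar F^2\rho^2\alpha_T^{-1/2},
\end{equation*}
where the last step uses $L_T\le\rho\,\Gamma^{1/2}\alpha_T^{-1/4}$. Summing
\eqref{eq:onestep} and using $\sum_td_t^2\le Q$, we get
\begin{equation*}
  \frac{\Gamma-1}2\le\frac\Gamma4+\bar F^2\rho^2\alpha_T^{-1/2}+S+\frac{L^2Q}4,
\end{equation*}
which is \eqref{eq:descent}.
\end{proof}

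\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\emph{(a).} The denominator of $r_{t+1}$ is at least that of $r_t$ and at least
$u_t$. Hence $r_{t+1}\le r_t+1$. The running maximum of the $r_t$ thus starts at
$1$ and grows by at most $1$ per step. Both claims follow because
$y\mapsto y^{2/3}$ is $\frac23$-Lipschitz on $[1,\infty)$.

\emph{(b) and (c).} For $1\le t\le T$, the numerator of $r_t$ is
$\Gamma_t+t\beta$. Its denominator lies in $[1+\beta,B+\beta]$ because
$\delta_i\le K$. Therefore
\begin{equation*}
  \frac{t}{1+B/\beta}\le r_t\le\Gamma+\theta T .
\end{equation*}
The lower bound gives (b), since $\alpha_t\le r_t^{-2/3}$ and
$1+\sum_{t=1}^Tt^{-2/3}\le3T^{1/3}$. The upper bound also holds for $r_0=1$, so
$\alpha_T^{-1/2}\le(\Gamma+\theta T)^{1/3}$. This gives (c).

\emph{(d).} Put $y_t:=\delta_t^2/\Gamma_t\le K^2$. The definition of $L_t$
gives $d_t^2/\alpha_t=\rho^{-2}\alpha_t^{-1/2}y_t\le\rho^{-2}\alpha_T^{-1/2}y_t$.
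Also $y_t\le(1+y_t)\ln(1+y_t)\le B\ln(\Gamma_{t+1}/\Gamma_t)$, where
$\Gamma_{T+1}=\Gamma$. Hence $\sum_ty_t\le B\ln\Gamma\le\ell$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}: The General Bound}
\label{app:general}

For fixed $T$, all quantities whose expectations are taken below are bounded.

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Set $s_{-1}:=0$ and $d_{-1}:=0$, which is harmless because $\alpha_0=1$. The
noise $\zeta(x;z):=\nabla f(x;z)-\nabla f(x)$ has $\pi$-mean zero, is bounded by
$\Gs$, and is $2L$-Lipschitz in $x$. Thus the function
$\psi:=\zeta(x_t;\cdot)-(1-\alpha_t)\zeta(x_{t-1};\cdot)$ satisfies the
hypotheses of Lemma~\ref{lem:burst} with the bound
\begin{equation*}
  H_t:=\alpha_t\Gs+2L(1-\alpha_t)d_{t-1}.
\end{equation*}
With $\xi_t:=M_t[\psi]$, step S3 reads
$g_t^{\mathrm{pre}}-\nabla f(x_t)=(1-\alpha_t)s_{t-1}+\xi_t$. The projection
$\Pi_{\Ghat}$ is nonexpansive and fixes $\nabla f(x_t)$, so
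\begin{equation*}
  \norm{s_t}\le\norm{(1-\alpha_t)s_{t-1}+\xi_t}.
\end{equation*}
If $\Gs=0$, then $\xi_t=0$, and $S=0$ by induction.

In general, expand the square and apply
$2\inner sb\le\alpha_t\norm s^2+\norm b^2/\alpha_t$ to the conditional mean of
the cross term:
\begin{align*}
  \E_{t-1}\norm{s_t}^2
  &\le(1-\alpha_t)\norm{s_{t-1}}^2
    +\frac{\norm{\E_{t-1}\xi_t}^2}{\alpha_t}+\E_{t-1}\norm{\xi_t}^2\\
  &\le(1-\alpha_t)\norm{s_{t-1}}^2+\frac\Lambda8H_t^2 .
\end{align*}
The second line uses Lemma~\ref{lem:burst}, $\alpha_t^{-1}\le T+1$, and
$27\tau(1+\log_2T)\le\Lambda/8$.

Divide by the $\F_{t-1}$-measurable weight $\alpha_t$.
Lemma~\ref{lem:weights}(a) gives
$(1-\alpha_t)/\alpha_t\le\alpha_{t-1}^{-1}-\frac13$, and in particular
$H_t^2/\alpha_t\le2\Gs^2\alpha_t+8L^2d_{t-1}^2/\alpha_{t-1}$. Taking
expectations,
\begin{equation*}
  \E\frac{\norm{s_t}^2}{\alpha_t}-\E\frac{\norm{s_{t-1}}^2}{\alpha_{t-1}}
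  +\frac13\E\norm{s_{t-1}}^2
  \le\Lambda\,\E\Big[\frac{\Gs^2\alpha_t}4
  +\frac{L^2d_{t-1}^2}{\alpha_{t-1}}\Big].
\end{equation*}
Sum over $t=0,\dots,T$. Since $\alpha_T\le1$, the left side sums to at least
$\frac13\E S$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $X:=\E[\Gamma+S]$. Add $S$ to both sides of \eqref{eq:descent}. Then apply
Lemma~\ref{lem:error}, with $15\Lambda+1\le16\Lambda$, followed by
Lemma~\ref{lem:weights}(b)--(d):
\begin{align*}
  X&\le2+\E\Big[4\bar F^2\rho^2\alpha_T^{-1/2}+16\Lambda L^2Q
     +5\Lambda\Gs^2\sum_{t=0}^T\alpha_t\Big]\\
   &\le2+A\,\E\big[\alpha_T^{-1/2}\big]
     +15\Lambda\Gs^2(1+B/\beta)^{2/3}T^{1/3}\\
   &\le2+\E\big[A\Gamma^{1/3}\big]+VT^{1/3}.
\end{align*}
Young's inequality gives $A\Gamma^{1/3}\le\frac13\Gamma+\frac23A^{3/2}$. Since
$\E\Gamma\le X$, we conclude that $2X\le6+2A^{3/2}+3VT^{1/3}$. On the other
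hand, \eqref{eq:gap} gives
$\E[\gap(x_{\hat t})^2]\le2D_\rho^2X/(T+1)$. This proves \eqref{eq:general}.

If $\Gs=0$, then $S=0$, so the same lines hold with $1$ in place of $\Lambda$.
\end{proof}

\section{Proofs for Sections~\ref{sec:tuned} and~\ref{sec:other}: The Rates}
\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
In this proof, $\lesssim$ hides constants that depend only on
$(L,D,G,\Ghat,\Gbar)$. Since $\rho^2=\Lambda\ge1$ and
$\ell\le B\ln(B(T+1))\lesssim\Lambda$, we have $D_\rho\lesssim1$ and
$A=4\bar F^2\Lambda+16L^2\ell\lesssim\Lambda$. Next,
\begin{equation}\label{eq:noise}
  \Lambda\Gs^2(1+B/\beta)^{2/3}=\tfrac12\beta^{1/3}(B+\beta)^{2/3}.
\end{equation}
The left side is $\lesssim\Lambda$ when $\beta\ge1$, and the right side is
$\lesssim\beta^{1/3}$ when $\beta\le1$. Hence
\begin{equation*}
  V\lesssim\Lambda\theta^{1/3}\lesssim\min\{\Gs^{2/3}\Lambda^{4/3},\Lambda\}.
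\end{equation*}
The left side of \eqref{eq:tuned} equals $\E\gap(x_{\hat t})$, which is at most
$\E[\gap(x_{\hat t})^2]^{1/2}$. Taking square roots in \eqref{eq:general}
proves \eqref{eq:tuned}.

Let $U:=\min\{\tau^2\Gs,\tau^{3/2}\}\varepsilon^{-3}+\tau^{3/2}\varepsilon^{-2}\ge1$.
The right side of \eqref{eq:tuned} is at most $\varepsilon$ once
$(T+1)/(1+\log_2T)^2$ exceeds a sufficiently large constant multiple of $U$.
This holds for some $T\lesssim U\log_2^2(2U)$. By Lemma~\ref{lem:burst}, the
run reads at most $(T+1)(1+\log_2T)=\Ot(U)$ states in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
In case (a), $A=\Ot(\tau)$ and $V=\Ot(\tau(1+\Gs^2))$. The right side of
\eqref{eq:general} is then at most $\varepsilon^2$ for some
$T=\Ot(\tau^{3/2}(1+\Gs^3)\varepsilon^{-3})$. In case (b), replace $\Lambda$ by
$1$. Then $A=O(\ln(T+1))$ and $V=A(T+1)^{-1/3}$, so the right side is
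$\Ot(1/(T+1))$, independently of $\tau$. In both cases an iteration reads at
most $1+\log_2T$ states in expectation.
\end{proof}

\section{Comparison with the Explicit Constants}\label{app:constants}

This appendix is not needed for the results above. It verifies
\eqref{eq:peng} with the values in \cite[Appendix~E]{peng}. With
$\Sigma:=(LD+2G)^2+4\Ghat^2+D^2$, those values are
\begin{gather*}
  c_1=1+2\Gbar^2+192\Sigma,\qquad c_2=2+384\Sigma,\qquad
  C_P=1+4\bar F+4D^2+4L\sqrt{c_2},\\
  C_{\mathcal R}=2^{4/3}\big[24D^2+288\bar F^2+1728c_1+7680c_2L^2\big],\\
  C_{\mathcal S}=2\big[54C_P^3+(3840c_2L^2)^{3/2}+1728c_1(1+2\Gbar^2)\big],
\end{gather*}
and $\Lcal=\max\{1,\ln(1+\bar\delta^2T)\}$ for a number $\bar\delta\ge16\Ghat$.

Take the tuned parameters and put $a:=4\bar F^2+16c_2L^2\le C_P^2$. From
$K\le2\Ghat$ we get $D_\rho^2\le c_1$, $1\le B+\beta\le c_1\Lambda$, and
$\ell\le c_2\Lcal$. Thus $A\le a\Lcal\Lambda$ and, by \eqref{eq:noise},
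$V\le(a+8c_1)\Lcal\Lambda\beta^{1/3}$. The square roots of the two coefficients
in \eqref{eq:general} therefore satisfy
\begin{align*}
  D_\rho\sqrt{3V}&\le(a+8c_1)\,\Lcal\,\Lambda^{1/2}\beta^{1/6}
    \le C_{\mathcal R}\,\Lcal\,\Gs^{1/3}\Lambda^{2/3},\\
  D_\rho\sqrt{6+2A^{3/2}}&\le\tfrac12c_1+3+A^{3/2}
    \le(4c_1+C_P^3)(\Lcal\Lambda)^{3/2}
    \le C_{\mathcal S}\,\Lcal^{3/2}\Lambda^{5/2}.
\end{align*}
Hence \eqref{eq:peng} holds with these constants for every $T\ge1$.

\end{document}
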